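# Single-Seed Randomized Exploration Can Be Near-Optimal in Every Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Single Seed Randomization (SSR; Xiong et al., 2022) explores a tabular Markov Decision Process by multiplying all its bonuses by one Gaussian seed, redrawn in each episode. Its regret is near-optimal, but deterministic bonuses achieve that too. We ask what the randomness adds.

With a modified noise magnitude and clipping level, we show that the policy played in episode $k$ has expected suboptimality $\widetilde O(\sqrt{H^3SA/k}+H^3S^2A/k)$ **for every $k$**. Here $S$ and $A$ count states and actions, and $H$ is the horizon. The algorithm is given neither the number of episodes nor a confidence level. Under these conditions, no deterministic algorithm can even make its expected suboptimality converge to zero. We also bound the tail of the suboptimality, with an optimal leading term.

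The rate depends on the seed having infinitely many values. If it has $J$ values, the best exponent of $1/k$ is exactly $(2^{J-1}-1)/(2^J-1)$.

## 1 Introduction

The minimax regret of an episodic tabular Markov Decision Process (MDP) over $K$ episodes is of order $\sqrt{H^3SAK}$ (Azar et al., 2017; Domingues et al., 2021). Optimistic algorithms reached this rate first. Xiong et al. (2022) then reached it with randomized value functions. Their algorithm, SSR, draws one seed $z\sim\mathcal N(0,1)$ per episode and runs value iteration with every bonus multiplied by $z$.

Freezing the seed at $z=1$ turns SSR into an ordinary optimistic algorithm. Regret bounds therefore give no reason to prefer the random seed, and Xiong et al. claim no advantage over optimism. Their analysis needs optimism and pessimism to occur with constant probability, which a fair sign would also provide. This leaves a natural question:

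> *What does a Gaussian seed achieve that a constant seed, or a coin flip, cannot?*

The answer appears when we look at one episode at a time. A regret bound allows predictable late episodes in which the learner plays a very poor policy. We show that a Gaussian seed prevents this. The few episodes with large seeds do the costly exploration before it becomes attractive to ordinary seeds, and nobody can predict which episodes these will be.

**Our Contributions.** Let $\mathrm{gap}_k$ be the suboptimality of the policy played in episode $k$.

- For a variant of SSR, we prove $\mathbb E\,\mathrm{gap}_k\le\widetilde O(\sqrt{H^3SA/k}+H^3S^2A/k)$ for every $k$. With high probability the bound also holds conditionally on the history. When optimal actions are unique, the rate improves to $1/k$ (Theorem 1).

- We bound $\mathbb P(\mathrm{gap}_k\ge\varepsilon)$ by $\widetilde O(H^3SA/(k\varepsilon^2))$ for $\varepsilon\le1/S$. Up to logarithms, no algorithm with small expected regret does better. No deterministic algorithm has $\mathbb E\,\mathrm{gap}_k\to0$ on all MDPs (Theorem 2).

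- We determine the best exponent for seeds with $J$ values, even when their probabilities change over time. For $J=1,2,3,4$ the rates are $k^0$, $k^{-1/3}$, $k^{-3/7}$ and $k^{-7/15}$. No finite $J$ gives $k^{-1/2}$ (Theorem 3).

The upper bounds use the modifications described in Section 4.1. The lower bound for $J$ values also covers the published noise magnitudes.

**Main Challenge and Technical Overview.** Regret proofs show that uncertainty is small *on average* along the policies played. They say little about the current policy, which may never have been played before. We proceed in three steps.

**1.** We compare episodes with different seeds. If seed $z$ selects a poor policy now, then slightly larger seeds in recent episodes must have substantially overestimated the optimal value (Appendix C).

**2.** Large overestimates cannot occur often (Appendix D). Hence the suboptimality of an episode is controlled by the *rank* of its seed among recent seeds.

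**3.** For the lower bound, we tune a reward so that a chosen seed value prefers the bad action in a chosen episode, unless larger seeds are frequent. Repeating this for each value gives the exponent (Appendix F).

## 2 Related Work

Worst-case regret bounds for randomized value functions were proved by Russo (2019), Agrawal et al. (2021) and Xiong et al. (2022). Minimax rates are also known for optimistic posterior sampling (Tiapkin et al., 2022) and, in Bayesian regret, for posterior sampling itself (Goo and Hong, 2026). Zamir et al. (2026) removed the logarithmic factors from the minimax rate. All these guarantees are cumulative. A shared random multiplier with finitely many values appears in RandUCB (Vaswani et al., 2020) and in deep reinforcement learning (Badia et al., 2020).

The closest per-episode result for MDPs that we know is the uniform last-iterate guarantee of Liu et al. (2024). With probability $1-\delta$, their policy elimination algorithm has $\mathrm{gap}_k\le\widetilde O(\sqrt{H^5S^3A/k})$ for all $k$. That statement covers every realized policy, which ours does not. However, their rate is larger by a factor $HS$, and their algorithm is computationally inefficient. As they note, a guarantee of that form also rules out sublinear expected regret (Dann et al., 2017).

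Other methods control per-round loss through explicitly designed mixing probabilities, as in contextual bandits (Simchi-Levi and Xu, 2022) and conservative exploration (Li et al., 2023). Our seed distribution is fixed and ignores the data. In bandits, Boone (2023) separates randomized from index policies through regret on short windows. Gore and Kalyanakrishnan (2026) study how much randomness local index policies need.

The exponents in Theorem 3 match those of regret per round in batched bandits (Perchet et al., 2016; Gao et al., 2019), although our learner updates after every episode. Our proofs borrow the total-variance and $(1+1/H)$ arguments of Azar et al. (2017), and the use of absolute estimation errors from Xiong et al. (2022).

## 3 Preliminaries

We consider a time-inhomogeneous MDP with horizon $H$, $S$ states, $A$ actions and initial state $s_1$. A triple $x=(h,s,a)$ has transition distribution $P_x$ and a random reward in $[0,1]$ with mean $R_x$. Policies are deterministic, although an algorithm may choose among them at random. We use the usual value functions $V^\pi_h,V^*_h,Q^*_h$ and define

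$$\Delta(x)=V_h^*(s)-Q_h^*(s,a),\qquad \mathrm{gap}_k=V_1^*(s_1)-V_1^{\pi^k}(s_1),$$

where $\pi^k$ is the policy of episode $k$. The regret is $\sum_{k\le K}\mathrm{gap}_k$.

Let $\mathcal H_k$ contain all seeds and observations before episode $k$, and let $n_k(x)$ count the visits to $x$ in those episodes. Let $\tilde R_x,\tilde P_x$ be the corresponding sample averages, set to zero if $n_k(x)=0$. As in SSR, the planner uses

$$(\hat R_x,\hat P_x)=\frac{n_k(x)}{n_k(x)+1}\,(\tilde R_x,\tilde P_x).$$

For a distribution $p$, write $pV$ and $\mathrm{sd}(p,V)$ for the mean and standard deviation of $V$, with $\mathrm{sd}(0,V)=0$. Let $\mathrm{clip}_a$ be the projection onto $[-a,a]$, and let $t^-=\max\{-t,0\}$. The notation $\widetilde O$ hides absolute constants and powers of

$$L_k=200+4\log(HSAk).$$

## 4 Main Results

### 4.1 Algorithm

> **Algorithm 1 (SSR⁺).** For $k=1,2,\dots$:
>
> 1. Draw a seed $z_k$, by default from $\mathcal N(0,1)$. Set $\overline V_{H+1}=0$.
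> 2. For $h=H,\dots,1$ and all $x=(h,s,a)$, compute
> $$\overline Q(x)=\hat R_x+\hat P_x\overline V_{h+1}+z_k\,\sigma_k(x),\qquad \overline V_h(s)=\mathrm{clip}_{(2+|z_k|)H}\Big(\max_a\overline Q(h,s,a)\Big).$$
> 3. Act greedily with respect to $\overline Q$ for the whole episode, breaking ties by smallest index.

The noise magnitude is

$$\sigma_k(x)=L_k^2\,\frac{\mathrm{sd}(\tilde P_x,\overline V_{h+1})+1}{\sqrt{n_k(x)+1}}+\frac{H^2SL_k^9}{n_k(x)+1}.$$

Each episode costs one pass of value iteration. The algorithm differs from Bernstein-type SSR in two ways.

**Clipping.** The threshold is $(2+|z_k|)H$ in place of $2(H-h+1)$. A larger seed then gives a larger value even at clipped states.

**Magnitude of Perturbation.** The powers of the logarithm are larger, and the $1/n$ term has an extra factor $HS$. This makes estimation errors small relative to the difference between nearby seeds. We have not optimized the powers or constants.

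### 4.2 Per-Episode Analysis

**Theorem 1.** *Run SSR⁺ with independent standard Gaussian seeds on any MDP. For each $k$, with probability at least $1-2k^{-2}$ over $\mathcal H_k$, the following hold.*

*(i) For all $\varepsilon>0$,*
$$\mathbb P(\mathrm{gap}_k\ge\varepsilon\mid\mathcal H_k)\le\widetilde O\Big(\frac{H^3SA}{k\varepsilon^2}+\frac{H^3S^2A}{k\varepsilon}\Big).$$

*(ii) The conditional mean satisfies*
$$\mathbb E[\mathrm{gap}_k\mid\mathcal H_k]\le\widetilde O\Big(\sqrt{\frac{H^3SA}{k}}+\frac{H^3S^2A}{k}\Big).$$

*(iii) If each $(h,s)$ has a unique optimal action and all other actions have $\Delta(x)\ge\Delta_{\min}$, then*
$$\mathbb E[\mathrm{gap}_k\mid\mathcal H_k]\le\widetilde O\Big(\frac{H^3SA}{k\Delta_{\min}}+\frac{H^3S^2A}{k}\Big).$$

Since $\mathrm{gap}_k\le H$, the same bounds hold without conditioning. By the Borel–Cantelli lemma, the conditional bounds almost surely hold for all large $k$. An observer who knows the MDP and the entire history therefore cannot single out an episode with a large expected loss.

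Summing (ii) gives expected regret $\widetilde O(\sqrt{H^3SAK}+H^3S^2A)$. The lower bound of Domingues et al. (2021) thus shows that the leading term of (ii) is optimal up to logarithms.

The next theorem applies to all algorithms. Its two parts adapt arguments of Dann et al. (2017) and Lai and Robbins (1985), respectively.

**Theorem 2.** *(i) No deterministic algorithm has $\mathbb E\,\mathrm{gap}_k\to0$ on every MDP with $H=S=1$ and $A=2$.*

*(ii) Let $S\ge4$, $A\ge2$, $H\ge3\log_2S$ and $0<\varepsilon\le H/24$. Suppose an algorithm has expected regret $O(K^{3/4})$ on every MDP of these sizes. Then, for an absolute constant $c>0$, some such MDP satisfies*
$$\limsup_{k\to\infty}\;k\,\mathbb P(\mathrm{gap}_k\ge\varepsilon)\ge c\,H^3SA/\varepsilon^2.$$

A *$J$-valued schedule* is a sequence of independent seeds in a fixed set of $J$ real numbers. Their probabilities may depend on $k$, but not on the data. Define

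$$\alpha_J=\frac{2^{J-1}-1}{2^J-1}.$$

**Theorem 3.** *Fix $J\ge1$.*

*(i) For some $J$-valued schedule, SSR⁺ has $\mathbb E\,\mathrm{gap}_k\le C_{H,S,A,J}\,\widetilde O(k^{-\alpha_J})$ on every MDP and for every $k$.*

*(ii) Take any $J$-valued schedule. Let $\mathcal E_k$ be the supremum of $\mathbb E\,\mathrm{gap}_k$ over MDPs with $H=S=1$ and $A=2$. Then $\limsup_k k^\alpha\mathcal E_k=\infty$ for every $\alpha>\alpha_J$. This holds for SSR⁺ and for both the Hoeffding and Bernstein versions of SSR.*

## 5 Proof Outline

Let $\overline V^{k,z}$, $\pi^{k,z}$ and $\mathrm{gap}_k(z)$ be the values, policy and suboptimality that seed $z$ would produce from $\mathcal H_k$.

### 5.1 Comparing Two Seeds

For intuition, ignore estimation errors and clipping. If $B_k(\pi)$ is the expected total bonus along $\pi$, then

$$\overline V_1^{k,z}(s_1)-V_1^*(s_1)\approx\max_\pi\{zB_k(\pi)-\mathrm{gap}(\pi)\}.$$

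For $z>0$, the maximizer $\pi$ satisfies $zB_k(\pi)\ge\mathrm{gap}(\pi)$. Counts were smaller in an earlier episode $j$, so roughly $B_j\ge B_k$. With seed $(1+\eta)z$, episode $j$ would have overestimated $V_1^*$ by at least $\eta\,\mathrm{gap}(\pi)$.

Lemma 3 proves this for the actual algorithm and for seeds of either sign. Say that $v$ *outranks* $z$ at episode $k$ if

$$|z|+\frac{50(2+|z|)}{L_k}\le v\le\frac{L_k}{4}.$$

Let $N_k(z)$ count the episodes $j\in[k/2,k)$ whose seeds outrank $z$ at episode $k$.

### 5.2 From Rank to Suboptimality

All these episodes are optimistic, and one of them must have a small overestimate. This gives the central bound.

**Proposition 4.** *Run SSR⁺ with arbitrary seeds, each chosen before its episode begins. For each $k$, with probability at least $1-k^{-2}$, all $z$ with $N_k(z)\ge1$ satisfy*

$$\mathrm{gap}_k(z)\le36L_k^{9/2}\sqrt{\frac{H^3SA}{N_k(z)}}+24L_k^{12}\,\frac{H^3S^2A}{N_k(z)}.$$

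*Under the assumption of Theorem 1(iii), they also satisfy*

$$\mathrm{gap}_k(z)\le\widetilde O\Big(\frac{H^3SA/\Delta_{\min}+H^3S^2A}{N_k(z)}\Big).$$

### 5.3 Choosing the Seed Distribution

For Gaussian seeds, $N_k(z_k)$ is of order $kU$ with $U$ uniform on $[0,1]$. Theorem 1(ii) follows because $\mathbb E\,U^{-1/2}$ is finite.

With $J$ values, nothing outranks the largest one, so it must be rare. The second largest is then seldom outranked and must also be fairly rare. Suppose the $i$ largest values occur about $k^{\gamma_i}$ times in $k$ episodes. The most that a target rate $k^{-\alpha}$ permits is

$$\gamma_0=0,\qquad\gamma_{i+1}=1-\alpha+\gamma_i/2,\qquad\text{that is,}\qquad\gamma_i=(1-\alpha)(2-2^{1-i}).\tag{1}$$

The $J$ values must fill all episodes, and $\gamma_J\ge1$ is equivalent to $\alpha\le\alpha_J$.

## 6 Conclusion

A Gaussian seed gives SSR⁺ the minimax rate in every episode, without a confidence level or a known number of episodes. No deterministic algorithm has this property, and no finite set of seed values reproduces it under a data-independent schedule.

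We do not know whether Theorem 1 holds with the published noise magnitude and clipping of SSR. It is also open whether the lower-order term can be made linear in $S$.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\mathrm{sd}^*(x)$ | $\mathrm{sd}(P_x,V^*_{h+1})$ for $x=(h,s,a)$ |
| $b_k(x)$ | $\sigma_k(x)$ with $\mathrm{sd}(\tilde P_x,\overline V_{h+1})$ replaced by $\mathrm{sd}^*(x)$ |
| $w_h^j(s)$ | Expectation of $\sum_{i=h}^H1/(n_j(x_i)+1)$ when $\pi^j$ is run from $(h,s)$ |
| $W_j$ | $w_1^j(s_1)$ |

## B Good Events

Let $\mathcal C_k$ be the event that, with $L=L_k$, all $x$ with $n=n_k(x)\ge1$ and all $s'$ satisfy

$$|\tilde R_x-R_x|\le\sqrt{\frac Ln},\qquad|(\tilde P_x-P_x)V^*_{h+1}|\le\mathrm{sd}^*(x)\sqrt{\frac{2L}{n}}+\frac{HL}{n},$$

$$|\tilde P_x(s')-P_x(s')|\le\sqrt{\frac{2P_x(s')L}{n}}+\frac Ln.$$

Let $\mathcal G_k$ be the event that $\mathcal C_j$ holds for all $j\in[k/2,k]$ and that $\sum_{j<k}W_j\le4HSAL_k$. It is determined by $\mathcal H_k$.

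**Lemma 1.** $\mathbb P(\mathcal G_k)\ge1-k^{-2}$.

*Proof.* Regard the outcomes at each $x$ as drawn in advance. Apply the Hoeffding and Bernstein inequalities and a union bound over $x$, $s'$ and $n<j$. This gives $\mathbb P(\mathcal C_j^c)\le6HS^2Aj\,e^{-L_j}\le e^{-190}j^{-3}$.

Let $X_j\in[0,H]$ be the sum of $1/(n_j(x)+1)$ along the trajectory of episode $j$. Its mean given $(\mathcal H_j,z_j)$ is $W_j$, and $\sum_{j<k}X_j\le HSA(1+\log k)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the products of $\exp(W_j/(2H)-X_j/H)$ form a supermartingale. With probability at least $1-e^{-L_k}$ we therefore have

$$\sum_{j<k}W_j\le2\sum_{j<k}X_j+2HL_k\le4HSAL_k.$$

The failure probabilities sum to at most $k^{-2}$. ∎

**Lemma 2.** *Assume $\mathcal C_k$ and $|z|\le L_k/2$, and let $f=\overline V^{k,z}-V^*$. For every $x=(h,s,a)$,*

$$\Big|\overline Q^{k,z}(x)-V_h^*(s)+\Delta(x)-zb_k(x)-P_xf_{h+1}\Big|\le\frac{b_k(x)}{L_k}+\frac{P_x|f_{h+1}|}{HL_k}.$$

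*Proof.* Drop the indices. Put $m=n+1$, $B=LH$ and $\|f\|_P=(Pf^2)^{1/2}$. Clipping gives $\|\overline V\|_\infty,\|f\|_\infty\le B$. The expression to be bounded equals $\overline Q-R-P\overline V-zb$. If $n=0$, its absolute value is at most $1+B+L^3H\le b/L$. Assume $n\ge1$.

For nonnegative $p,q,t$, the inequality $|p^2-q^2|\le\sqrt2qt+t^2$ implies $|p-q|\le2t$. Indeed, otherwise $p+q\ge\max\{q,2t\}\ge\frac34q+\frac12t$, and $|p^2-q^2|$ would be too large. The last condition in $\mathcal C_k$ thus gives

$$\big\|\sqrt{\tilde P}-\sqrt P\big\|_2\le d:=3\sqrt{SL/m}.$$

Split the expression into four terms:

$$\begin{aligned}
|\hat R+\hat P\overline V-\tilde R-\tilde P\overline V|&\le2B/m,\\
|\tilde R-R+(\tilde P-P)V^*|&\le2(\mathrm{sd}^*+1)\sqrt{L/m}+2B/m,\\
|(\tilde P-P)f|&\le d\,(2\|f\|_P+dB),\\
|z(\sigma-b)|&\le\frac{L^3}{2\sqrt m}\,(2dB+\|f\|_P).
\end{aligned}$$

The third line is Cauchy–Schwarz after factoring $\tilde P-P$ as a difference of squares. For the fourth, use $\mathrm{sd}(p,\overline V)=\min_{|c|\le B}\|\sqrt p\,(\overline V-c)\|_2$. Replacing $\tilde P$ by $P$ changes this by at most $2dB$. Replacing $\overline V$ by $V^*$ then changes it by at most $\|f\|_P$.

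Since $L\ge200$, the four bounds sum to at most

$$\frac{L(\mathrm{sd}^*+1)}{\sqrt m}+\frac{16HSL^5}{m}+L^3\sqrt{\frac Sm}\,\|f\|_P.$$

Using $\|f\|_P^2\le B\,P|f|$, the last term is at most $P|f|/(HL)+H^2SL^8/(4m)$. The terms that do not involve $f$ then total at most $b/L$. ∎

## C Comparing Two Seeds

**Lemma 3.** *Assume $\mathcal G_k$. Let $k/2\le j<k$, and suppose $v=z_j$ outranks $z$ at episode $k$. Then, for all $(h,s)$,*

$$0\le V_h^*(s)-V_h^{\pi^{k,z}}(s)\le6L_k\big(\overline V_h^{j,v}(s)-V_h^*(s)\big).$$

*Proof.* Write

$$f=\overline V^{k,z}-V^*,\qquad g=\overline V^{j,v}-V^*,\qquad\delta=V^*-V^{\pi^{k,z}}.$$

All three vanish at level $H+1$. Put

$$u=|z|,\quad\eta=\frac2{L_k}\le\frac1{100},\quad\rho=\frac\eta H,\quad\theta=\frac{1-\rho}{1+\rho},\quad c(x)=(u+\eta)b_k(x).$$

Then $\theta^H\ge e^{-3\eta}$. Since $L_k-L_j\le4\log2$ and counts only increase, we have $1/L_j\le\eta$ and $b_k\le e^{18\eta}b_j$. Outranking gives $2+v\ge(1+25\eta)(2+u)\ge e^{22\eta}(2+u)$. Consequently,

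$$(v-\eta)b_j\ge e^{4\eta}c,\qquad2+v\ge e^{4\eta}(2+u)+\eta.\tag{2}$$

*Step 1: episode $j$ is optimistic.* Suppose $g_{h+1}\ge0$. By Lemma 2 and (2), every $x=(h,s,a)$ satisfies

$$g_h(s)\ge\min\Big\{(2+v)H-V_h^*(s),\;\;e^{4\eta}c(x)-\Delta(x)+(1-\rho)P_xg_{h+1}\Big\}.\tag{3}$$

Taking an optimal action shows that $g_h\ge0$. By backward induction, $g\ge0$ and (3) hold at every level.

*Step 2: underestimation in episode $k$ is controlled by $g$.* We prove by backward induction that $g_h\ge\frac13\theta^{H+1-h}f_h^-$. Let $x$ use an optimal action at $(h,s)$. Clipping and Lemma 2 give

$$f_h^-(s)\le(3+u)H,\qquad f_h^-(s)\le c(x)+(1+\rho)P_xf_{h+1}^-.$$

The first entry in (3) is at least $(1+u)H\ge f_h^-(s)/3$. By the induction hypothesis, the second is at least

$$c(x)+\tfrac13\theta^{H+1-h}(1+\rho)P_xf_{h+1}^-\ge\tfrac13\theta^{H+1-h}f_h^-(s).$$

This proves the claim. In particular, $f^-\le4g$.

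*Step 3: the suboptimality is controlled by $g$.* Define

$$\lambda_h=(1+\eta)\theta^{1-h}\le e^{4\eta},\qquad\psi_h(t)=\max\{\lambda_ht,(1+\eta)t\},\qquad\kappa_h=\eta(1-\rho)^{H+1-h}.$$

The function $\psi_h$ is increasing, convex and subadditive. Checking the two signs of $t$ shows that

$$\psi_h(t+\rho|t|)=(1-\rho)\psi_{h+1}(t).$$

We prove by backward induction that

$$\psi_h(f_h)+\kappa_h\delta_h\le g_h.\tag{4}$$

If $\overline V_h^{k,z}(s)$ is clipped from below, then $f_h(s)\le-H$. The left side of (4) is then negative, so (4) holds.

Otherwise, let $x$ use the action of $\pi^{k,z}$ at $(h,s)$. Lemma 2 gives

$$f_h(s)\le c(x)-\Delta(x)+P_x(f_{h+1}+\rho|f_{h+1}|).$$

Applying $\psi_h$ and Jensen's inequality yields

$$\psi_h(f_h(s))\le e^{4\eta}c(x)-(1+\eta)\Delta(x)+(1-\rho)P_x\psi_{h+1}(f_{h+1}).$$

Also, $\delta_h(s)=\Delta(x)+P_x\delta_{h+1}$, so

$$\kappa_h\delta_h(s)\le\eta\Delta(x)+(1-\rho)\kappa_{h+1}P_x\delta_{h+1}.$$

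Add these inequalities and use the induction hypothesis. The left side of (4) is then at most the second entry in (3). By clipping and (2), it is also at most

$$e^{4\eta}\big((2+u)H-V_h^*(s)\big)+\eta H\le(2+v)H-V_h^*(s),$$

which is the first entry. This proves (4).

Finally, $\kappa_h\ge\eta/2=1/L_k$. Combining (4) with Step 2 gives $\delta_h/L_k\le g_h+(1+\eta)f_h^-\le6g_h$. ∎

## D Bounds on the Optimistic Estimate

**Lemma 4.** *In the setting of Lemma 3, let $D=\overline V^{j,v}-V^{\pi^j}$. Then*

$$g_h(s)\le D_h(s)\le3HL_k^3\sqrt{w_h^j(s)}+H^2SL_k^{10}\,w_h^j(s).$$

*Proof.* We have $D=g+(V^*-V^{\pi^j})$, and both summands are nonnegative. Since $g\ge0$, no value in episode $j$ is clipped from below. For the action of $\pi^j$, Lemma 2 gives

$$D_h(s)\le(v+\eta)b_j(x)+(1+\rho)P_xD_{h+1}.$$

Hence $D_h(s)\le L_k\,\mathbb E\sum_{i\ge h}b_j(x_i)$, where the expectation runs $\pi^j$ from $(h,s)$.

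Rewards are nonnegative, so $0\le P_{x_i}V_{i+1}^*\le V_i^*(s_i)\le H$. Telescoping twice gives

$$\mathbb E\sum_{i\ge h}\mathrm{sd}^*(x_i)^2\le\mathbb E\sum_{i\ge h}\big[V_i^*(s_i)^2-(P_{x_i}V_{i+1}^*)^2\big]\le2H\,\mathbb E\sum_{i\ge h}\big[V_i^*(s_i)-P_{x_i}V_{i+1}^*\big]\le2H^2.$$

Thus $\mathbb E\sum_{i\ge h}(\mathrm{sd}^*(x_i)+1)^2\le9H^2$. Apply Cauchy–Schwarz to the first term of $b_j$ and use $L_j\le L_k$. ∎

## E Proof of the Upper Bounds

Throughout this section, $L=L_k$.

**Proof of Proposition 4.** Work on $\mathcal G_k$. Among the $N_k(z)$ outranking episodes, some $j$ has $W_j\le4HSAL/N_k(z)$. Lemmas 3 and 4 at $(1,s_1)$ give the first bound.

For the second, run $\pi^j$ from $s_1$. Let $\tau$ be the first step at which $\pi^j$ or $\pi^{k,z}$ prescribes a suboptimal action at the current state, with $\tau=H+1$ if there is none. Before $\tau$, both policies take the unique optimal action. Therefore

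$$\mathrm{gap}_k(z)=\mathbb E\,\delta_\tau(s_\tau)\le6L\,\mathbb E\,D_\tau(s_\tau).$$

If $\tau\le H$, then $\delta$ or $V^*-V^{\pi^j}$ is at least $\Delta_{\min}$ at $(\tau,s_\tau)$. In either case, $D\ge\Delta_{\min}/(6L)$ there. Inserting $3HL^3\sqrt w\le D/2+9H^2L^6w/(2D)$ into Lemma 4 gives

$$D_\tau(s_\tau)\le\big(54H^2L^7/\Delta_{\min}+2H^2SL^{10}\big)\,w^j_\tau(s_\tau).$$

Since $\mathbb E\,w_\tau^j(s_\tau)\le W_j$, the second bound follows. ∎

**Proof of Theorem 1.** Let $Z\sim\mathcal N(0,1)$ and $p(u)=\mathbb P(|Z|\ge u)$. If $p(u)\ge1/k$, then $\mathbb P(u\le Z\le\sqrt L)\ge p(u)/4$, because $p(\sqrt L)\le e^{-L/2}$.

Consider the map $T(t)=t+50(2+t)/L$. On $[0,\sqrt L]$ it satisfies

$$T'\ge1,\qquad T(t)\le L/4,\qquad T(t)^2\le t^2+140.$$

It maps $[u,\sqrt L]$ into the set of seeds that outrank $u$. By a change of variables, $Z$ outranks $u$ with probability at least $e^{-70}p(u)/4$.

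Apply a Chernoff bound at each $u$ for which $p(u)$ is a power of $1/2$ and is at least $CL/k$, where $C$ is a large absolute constant. The count $N_k(z)$ is nonincreasing in $|z|$. So, with probability at least $1-k^{-2}$,

$$N_k(z)\ge c\,k\,p(|z|)\qquad\text{whenever }p(|z|)\ge2CL/k,$$

for an absolute $c>0$. Together with Proposition 4, this gives

$$\mathrm{gap}_k(z)\le\widetilde O\bigg(\sqrt{\frac{H^3SA}{k\,p(|z|)}}+\frac{H^3S^2A}{k\,p(|z|)}\bigg)\qquad\text{for all }z.\tag{5}$$

When $p(|z|)<2CL/k$, inequality (5) follows from $\mathrm{gap}_k(z)\le H$.

The variable $U=p(|z_k|)$ is uniform on $[0,1]$ and independent of $\mathcal H_k$. Solving (5) for $U$ proves (i). For (ii), integrate (5) over $U\ge1/k$ and bound the remaining contribution by $H/k$. The same argument with the second bound of Proposition 4 proves (iii). ∎

**Proof of Theorem 3(i).** Define $\gamma_i$ by (1) with $\alpha=\alpha_J$, so that $\gamma_J=1$. Use the values $1,\dots,J$, with

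$$\mathbb P(z_k>J-i)=k^{\gamma_i-1},\qquad i=1,\dots,J.$$

For $k$ large in terms of $J$, each value outranks all smaller ones. The value $J$ contributes at most $Hk^{\gamma_1-1}=Hk^{-\alpha_J}$ to $\mathbb E\,\mathrm{gap}_k$.

For $1\le i<J$, a Chernoff bound gives $N_k(J-i)=\Omega(k^{\gamma_i})$ with probability at least $1-k^{-2}$. By Proposition 4, the value $J-i$ contributes

$$C_{H,S,A}\,k^{\gamma_{i+1}-1}\,\widetilde O(k^{-\gamma_i/2})=C_{H,S,A}\,\widetilde O(k^{-\alpha_J}).$$

The failure events and the small values of $k$ are absorbed into the constant. ∎

## F Proof of the Lower Bounds

### F.1 Arbitrary Algorithms

**Proof of Theorem 2.** (i) Suppose such an algorithm exists. Let arm 1 always pay $1/2$ and arm 2 always pay $0$. The run is deterministic, so arm 2 is pulled only a finite number $n$ of times. Now give arm 2 Bernoulli$(3/4)$ rewards. With probability $4^{-n}$ the entire run is unchanged. Hence $\liminf_k\mathbb E\,\mathrm{gap}_k\ge4^{-n-1}$, a contradiction.

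(ii) We use the construction of Domingues et al. (2021). It has a waiting state, a binary tree of depth $d$, and two absorbing states. Take the largest $d$ with $2^{d+1}+2\le S$, so that $2^d\ge S/8$.

The agent leaves the waiting state at a step of its choice in $\{1,\dots,\lfloor H/3\rfloor\}$, walks deterministically to a leaf, and takes an action. Call these $m=\lfloor H/3\rfloor2^dA$ choices *arms*. Arm $i$ leads to the rewarding absorbing state with probability $\mu_i$, and otherwise to the other one. The rewarding state pays $1$ in each of the last $H'=H-\lfloor H/3\rfloor-d-1\ge H/3$ steps. All other rewards are zero.

Put $\xi=\varepsilon/H'\le1/8$. Let $\mu_1=1/2+\xi$ and $\mu_i=1/2$ for $i\ne1$. Fix $i\ne1$, let $T_i$ count its pulls in $K$ episodes, and let $\mathbb P'$ refer to the instance with $\mu_i=1/2+2\xi$. The divergence per pull is at most $11\xi^2$. The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give

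$$\tfrac12e^{-11\xi^2\,\mathbb ET_i}\le\mathbb P(T_i\ge K/2)+\mathbb P'(T_i<K/2).$$

By the regret assumption, the right side is $O(K^{-1/4})$. Summing the resulting bounds on $\mathbb ET_i$ yields

$$\sum_{k\le K}\mathbb P(\mathrm{gap}_k\ge\varepsilon)\ge\frac{m-1}{44\xi^2}\log K-O(1).$$

This implies the claim, since $(m-1)/\xi^2=\Omega(H^3SA/\varepsilon^2)$. ∎

### F.2 Seeds with Finitely Many Values

Let $H=S=1$ and $A=2$. Clipping has no effect on the action chosen. In all three algorithms, an arm with $n$ pulls has index $\hat R+z_t\sigma_t(n+1)$ in episode $t$, where

$$\sigma_t(y)=\frac{a_t}{\sqrt y}+\frac{a'_t}{y},\qquad a_t=c_1(\ell+\log t)^{r},\qquad a'_t=c_2(\ell+\log t)^{r'}.$$

Here $c_1,c_2,\ell,r>0$ and $r'\ge0$ are constants. Ties go to arm 1. Call a set of seed values *$\gamma$-sparse* if its probability in episode $k$ is $O(k^{\gamma-1})$.

**Lemma 5.** *Let $u>0$ be a seed value and let $0<\gamma<\gamma'<1$. If the values above $u$ are $\gamma$-sparse, then $\mathcal E_k\ge\mathbb P(z_k=u)\,k^{-\gamma'/2}$ for all large $k$.*

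*Proof.* Let arm 1 always pay $\mu$ and arm 2 always pay $0$. At the start of episode $t$, let $y$ be one plus the count of arm 2. The corresponding number for arm 1 is $y'=t+1-y$. Seed $u$ selects arm 2 exactly when

$$G_t(y):=u[\sigma_t(y)-\sigma_t(y')]-\mu(1-1/y')>0.$$

At equal counts every seed selects arm 1, so $y\le y'$ always. Consequently, $G_t(y)<0$ implies that every seed at most $u$ selects arm 1.

*Choosing the reward.* Let $Y=\lceil k^{\gamma'}\rceil$ and $Y'=k+1-Y$. First choose $\mu$ so that $G_k(Y)=0$. Then $\mu=(1+o(1))ua_k/\sqrt Y<1$. For $t<k$, put $\tau=1-t/k$. We claim that, for large $k$,

$$G_t(y)<0\qquad\text{whenever}\quad Y\Big(1-\frac\tau{\log^2k}\Big)\le y\le\min\{Y,y'\}.\tag{6}$$

In this range, $0\le Y'-y'\le\tau k$ and $y'\ge Y/2$. Write

$$\begin{aligned}
G_t(y)-G_k(Y)={}&u[\sigma_t(y)-\sigma_t(Y)]+u[\sigma_t(Y')-\sigma_t(y')]+\mu\Big(\frac1{y'}-\frac1{Y'}\Big)\\
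&+u\big[\sigma_t(Y)-\sigma_t(Y')-\sigma_k(Y)+\sigma_k(Y')\big].
\end{aligned}$$

The first term is $O(\mu\tau/\log^2k)$, the second is nonpositive, and the third is $O(\mu\tau/Y)$. Since $\log k-\log t\ge\tau$, we have $a_k-a_t=\Omega(a_k\tau/\log k)$. The fourth term is therefore at most

$$-u(a_k-a_t)\big(Y^{-1/2}-Y'^{-1/2}\big)=-\Omega(\mu\tau/\log k).$$

These estimates are uniform in $t$ and $y$, which proves (6).

Now decrease $\mu$ slightly. The finitely many strict inequalities in (6) persist, and $G_k(Y)>0$. For $y\le Y$ and large $k$,

$$G_k(y)-G_k(Y)\ge(Y-y)\Big(\frac{ua_k}{2Y^{3/2}}-\frac\mu{Y'^2}\Big)\ge0.$$

Thus seed $u$ selects arm 2 in episode $k$ unless $y$ has already exceeded $Y$.

*Bounding that probability.* Suppose $y$ reaches $Y+1$ before episode $k$. Let $t$ be the last episode up to that moment in which a seed at most $u$ selected arm 2. Take $t=0$ if there is none. By (6), more than $Y(k-t)/(k\log^2k)$ seeds above $u$ occur strictly between episodes $t$ and $k$.

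Group the possible values of $k-t$ into ranges $[2^i,2^{i+1})$. The last $2^{i+1}$ episodes before $k$ contain $O(2^ik^{\gamma-1})$ such seeds in expectation. By Markov's inequality and a union bound over $i$, the probability is $O(k^{\gamma-\gamma'}\log^3k)=o(1)$.

The seed $z_k$ is independent of the past, so $\mathcal E_k\ge\mathbb P(z_k=u)\,\mu/2$. The lemma follows because $a_k\to\infty$. ∎

The next lemma treats nonpositive seeds. It is a version of the failure of greedy and pessimistic play studied by Banihashem et al. (2023).

**Lemma 6.** *Let $0<\gamma<\gamma'<1$. If the positive seed values are $\gamma$-sparse, then $\max_{K/2<k\le K}\mathcal E_k=\Omega(K^{-\gamma'/2})$.*

*Proof.* Let $n=\lceil K^{\gamma'}\rceil$ with $K$ large. Give both arms Bernoulli$(1/2)$ rewards, drawn in advance. Let $F$ be the event that arm 1 has fewer than $n$ pulls after $2n-1$ episodes. We may assume $\mathbb P(F)\ge1/2$, since otherwise the argument applies with the arms exchanged.

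Write $\hat R_a(m)$ for the estimate of arm $a$ after $m$ pulls. Let $E$ be the event that

$$\hat R_1(m)<\frac12-\frac2{\sqrt n}\le\hat R_2(m')\qquad\text{for all }n\le m\le2n\text{ and }n\le m'\le K.$$

The right inequality holds with probability at least $3/4$, by Doob's inequality for the reverse martingale of sample means. The left holds if the centered reward sum of arm 1 is at most $-6\sqrt n$ after $n$ draws, and rises by at most $\sqrt n$ during the next $n$. By the central limit theorem and Kolmogorov's inequality, $\mathbb P(E)\ge2c_0$ for an absolute $c_0>0$.

Fix the seeds. Lowering the rewards of arm 1, or raising those of arm 2, cannot increase the count of arm 1 at any time. Indeed, whenever the two runs have equal counts and the modified run selects arm 1, so does the original. Thus $E$ and $F$ are monotone in the same direction in each reward. Such events are positively correlated under a product measure (Harris, 1960). Averaging over the seeds gives $\mathbb P(E\cap F)\ge c_0$.

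On $E\cap F$, suppose arm 1 reaches $n$ pulls. Arm 2 then already has at least $n$. Each later seed is independently positive with probability at most $1/4$. By gambler's ruin, with probability at least $2/3$ the positive seeds never outnumber the nonpositive ones from that point on.

In that case, induction shows that two things hold while arm 1 has at most $2n$ pulls. Arm 2 has at least as many pulls as arm 1, and every nonpositive seed selects arm 2. With probability $1-o(1)$, there are at most $n$ positive seeds in all $K$ episodes. Hence arm 1 receives at most $2n$ pulls with probability at least $c_0/2$.

This event depends on the rewards of arm 1 only through the first $2n$ of them. Raise its mean by $c_0/(8\sqrt n)$. By Pinsker's inequality, the event still has probability at least $c_0/4$. On it, at least $K/4$ episodes in $(K/2,K]$ have suboptimality $c_0/(8\sqrt n)$. Averaging over these episodes proves the lemma. ∎

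**Proof of Theorem 3(ii).** Suppose $\mathcal E_k=O(k^{-\alpha})$ with $\alpha_J<\alpha<1$. Define $\gamma_i$ by (1). These numbers increase with $i$, and $\gamma_J<1$.

We claim that if the $i$ largest seed values are positive, then they are $\gamma$-sparse for every $\gamma>\gamma_i$. This is trivial for $i=0$. If it holds for $i$ and the next value $u$ is positive, Lemma 5 gives

$$\mathbb P(z_k=u)=O(k^{\gamma'/2-\alpha})\qquad\text{for every }\gamma'\in(\gamma_i,1).$$

Since $\gamma_i/2-\alpha=\gamma_{i+1}-1$, the claim holds for $i+1$.

If all $J$ values are positive, their total probability tends to zero, which is impossible. Otherwise at most $J-1$ are positive, and Lemma 6 gives $\alpha\le\gamma_{J-1}/2$. By (1), this means $\gamma_J\ge1$, again a contradiction. ∎
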